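# Comment on Transferability, Additive Noise and the Shape of the Perturbation Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the loss of a source model over additive input noise lowers the error of the attack objective. We ask when it also yields a more transferable perturbation. For an affine expected loss and a stationary Gaussian model error, we determine all convex perturbation sets for which it always does. Among $\ell_p$ balls in dimension at least three, these are exactly the balls with $p\ge2$. In dimension at most four, and among polytopes, they are exactly the zonoids. In higher dimensions the class is larger, and it is determined by five-dimensional projections but not by four-dimensional ones. We also find the sharp worst-case loss over all norms, for which $\ell_1$ is extremal.

---

Let $x\in\mathbb R^d$ be an input with label $y$. Let $K\subset\mathbb R^d$ be a nonempty compact convex set of perturbations, such as the unit ball of a norm. A transfer attack [1, 2] with loss $\mathcal L$ and budget $\epsilon$ aims at

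$$\max_{\delta\in\epsilon K} f(x+\delta),\qquad f:=\mathbb E_{h\sim\mathcal H}\big[\mathcal L(h(\cdot),y)\big].\tag{1}$$

The attacker holds only one model $h\sim\mathcal H$. The objective is therefore replaced by the source loss or by its noise average [3, 4]:

$$\hat f:=\mathcal L(h(\cdot),y),\qquad \bar f:=\sum_{m=1}^M\alpha_m\hat f(\cdot+n_m).\tag{2}$$

Here $M\ge2$, $\alpha_m>0$ and $\sum_m\alpha_m=1$. The noises $n_m$ are i.i.d. with a density and independent of $h$. We write $c:=\sum_m\alpha_m^2<1$.

Kim, Park and Lee [4] proved that $\bar f$ has no larger mean squared error than $\hat f$, and inferred that it gives more transferable examples. *For which sets $K$ is this inference valid?* Later theory bounds the transfer error of ensembles from above [5], which does not order two attacks. Input transformations can hurt, and this has been attributed to their bias [6]. Outside adversarial learning, maximizing a Gaussian estimate of a linear objective is known to be admissible over every compact set [7], and finer perception can harm in random utility models [8]. To our knowledge, the dependence on $K$ has not been determined.

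The proof in [4] treats the law of $h$ as invariant under shifts by the noise. This makes the periods of $f$ a group of positive measure, so $f$ is constant and all perturbations transfer equally well. We therefore impose invariance on the error only, and assume

$$\hat f=f+Z,\qquad f(x+\delta)=f(x)+\langle g,\delta\rangle.\tag{3}$$

Here $Z$ is a centered stationary Gaussian field with $C^1$ paths and $\Sigma:=\operatorname{Cov}\nabla Z(x)\succ0$. An example is a random Fourier feature network with Gaussian output weights, a fixed linear skip connection and the margin loss. Under (3), averaging adds no bias to the gradient. The inequality of [4] still holds after subtracting from $\bar f$ a constant that does not affect its maximizers.

Let $s_K(v)=\max_{z\in K}\langle v,z\rangle$. For almost every $v$, the maximizer is unique and equals $\nabla s_K(v)$. The one-step attack on $\hat f$ is $\delta=\epsilon\nabla s_K(\nabla\hat f(x))$, which is FGSM [2] when $K$ is a cube. We measure an attack by its *gain* $\mathbb E[f(x+\delta)-f(x)]$, as in the linearized analysis of [9]. We call $K$ **safe** if, for all $g$ and $Z$, the one-step attack on $\bar f$ gains at least as much as that on $\hat f$. Below, $S$ is the unit sphere, $P_V$ is the orthogonal projection onto $V$, and $\varphi,\Phi$ are the standard normal density and distribution function.

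First, we reduce safety to a Gaussian comparison. For $\xi\sim N(0,\Sigma)$, put

$$T_K(g,\Sigma):=\mathbb E\langle g,\nabla s_K(g+\xi)\rangle=\frac{d}{dt}\Big|_{t=1}\mathbb E\,s_K(tg+\xi)=\mathbb E\big[s_K(g+\xi)\langle g,\Sigma^{-1}\xi\rangle\big].\tag{4}$$

The attack on $\hat f$ gains $\epsilon T_K(g,\Sigma)$. Let $\mu$ be the spectral measure of $Z$, so that $\Sigma=\int\omega\omega^{\top}\mu(d\omega)$. Given the noises, $\nabla\bar f(x)\sim N(g,\bar\Sigma)$ with

$$\bar\Sigma=\int\Big|\sum_m\alpha_me^{i\langle\omega,n_m\rangle}\Big|^2\omega\omega^\top\mu(d\omega).$$

For each $\omega\ne0$, the modulus lies in $(0,1)$ almost surely. By Fubini's theorem, $0\prec\bar\Sigma\prec\Sigma$ almost surely. The attack on $\bar f$ gains $\epsilon\,\mathbb E\,T_K(g,\bar\Sigma)$, so $K$ is safe if

$$T_K(g,\Sigma')\ge T_K(g,\Sigma)\qquad\text{for all }g\text{ and all }0\prec\Sigma'\preceq\Sigma.\tag{5}$$

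The improvement is then strict whenever $\langle g,\cdot\rangle$ is nonconstant on $K$. Indeed, $t\mapsto\mathbb E s_K(tg+\xi)$ is convex and analytic, with different slopes at $\pm\infty$. Its derivative is thus strictly increasing, and equals $T_K(g,\Sigma/t^2)$ for $t>0$. Finally, $\bar\Sigma\preceq\Sigma/t^2$ for some $t>1$.

For the converse, take $\Sigma_0,\Sigma_1\succ0$ and let $Z$ have the covariance function

$$k_\ell(v)=\ell^{-2}e^{-\ell^2v^\top\Sigma_0v/2}+\ell^2e^{-v^\top\Sigma_1v/(2\ell^2)}.$$

Then $-\nabla^2k_\ell(0)=\Sigma_0+\Sigma_1$, and $-\nabla^2k_\ell(v)\to\Sigma_0$ as $\ell\to0$ for every $v\neq0$. Since $\bar\Sigma=-\sum_{l,m}\alpha_l\alpha_m\nabla^2k_\ell(n_l-n_m)$, we obtain

$$\Sigma=\Sigma_0+\Sigma_1,\qquad \bar\Sigma\to\Sigma_0+c\,\Sigma_1\quad\text{almost surely}.\tag{6}$$

Suppose that (5) fails for $\Sigma',\Sigma$. By continuity, we may assume $\Sigma'\prec\Sigma$. Subdivide the segment between them and keep a piece on which (5) fails. If the pieces are short enough, then $\Sigma_1:=(\Sigma-\Sigma')/(1-c)$ and $\Sigma_0:=\Sigma-\Sigma_1$ are positive definite, and $\Sigma_0+c\Sigma_1=\Sigma'$. By (6) and bounded convergence, averaging strictly lowers the gain for small $\ell$.

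The same comparison governs measurable exact maximizers $\delta_\epsilon$ of $\hat f$ or $\bar f$. After rescaling, each objective converges uniformly on $K$ to its linearization, whose maximizer is almost surely unique. Hence $\delta_\epsilon/\epsilon$ converges to that maximizer, and the two kinds of gain differ by $o(\epsilon)$. We have proved the following.

**(A)** *$K$ is safe if and only if (5) holds. In particular, safety does not depend on the noise law, on $M$ or on the weights. It is also equivalent to the following: for every $g$ and $Z$, an exact maximizer of $\bar f$ gains at least as much as one of $\hat f$ for all sufficiently small $\epsilon$.*

Next, we record some consequences of (5). By (4), $T_K$ is linear and continuous in $s_K$. Thus safety is preserved by translations, Minkowski averages and Hausdorff limits.

It is also preserved by every linear map $A$. If $\xi_\eta\sim N(0,A^\top\Sigma A+\eta I)$, the convex functions $t\mapsto\mathbb Es_K(tA^\top g+\xi_\eta)$ converge to $t\mapsto\mathbb Es_{AK}(tg+\xi)$ as $\eta\to0$. Their derivatives therefore converge, and (5) passes to the limit.

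Moreover, a safe set is centrally symmetric. Put $z_\Sigma=\mathbb E\nabla s_K(\xi)$. Apply (5) to $\pm tg$, divide by $t$ and let $t\downarrow0$. This gives $z_{\Sigma'}=z_\Sigma$ whenever $\Sigma'\preceq\Sigma$. Any two covariances have a common upper bound, so $z_\Sigma$ is a constant $z_0$. If $s_K$ is differentiable at $\pm v$, then taking $\Sigma=vv^\top+\eta I$ and $\eta\to0$ gives

$$2z_0=\nabla s_K(v)+\nabla s_K(-v).$$

Hence $s_K(v)-s_K(-v)=2\langle z_0,v\rangle$ for almost all $v$, and so for all $v$. Thus $K$ is symmetric about $z_0$.

We now use standard facts about the representation

$$s_K(v)=\int_S|\langle v,u\rangle|\,\rho(du),\tag{7}$$

where $\rho$ is an even signed measure [10, §3.5]. Such a measure is unique. It exists, with a continuous density also denoted by $\rho$, whenever $s_K$ is even and $C^\infty$ on $S$. The *zonoids*, which are the Hausdorff limits of finite sums of segments, are exactly the translates of the sets with $\rho\ge0$. Every centrally symmetric planar convex set is a zonoid. Faces of zonoids are centrally symmetric, and a polytope whose two-dimensional faces are all centrally symmetric is a zonoid.

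With $\sigma_u^2=u^\top\Sigma u$, equation (7) gives

$$T_K(g,\Sigma)=\int_S|\langle g,u\rangle|\,\big(2\Phi(|\langle g,u\rangle|/\sigma_u)-1\big)\,\rho(du).$$

Differentiating, we get

$$\frac{d}{dt}\Big|_{t=0}T_K(g,\Sigma+tww^\top)=-\int_S\langle g,u\rangle^2\langle w,u\rangle^2\,\frac{\varphi(\langle g,u\rangle/\sigma_u)}{\sigma_u^3}\,\rho(du).\tag{8}$$

Every positive semidefinite matrix is a sum of matrices $ww^\top$. So (5) holds exactly when (8) is nonpositive for all $g,w,\Sigma$. In particular, **every zonoid is safe**.

Now we determine how negative $\rho$ may be. Let $d\ge4$, and suppose that $\rho$ is a continuous density. We prove that $K$ is safe if and only if

$$\int_{S\cap F}\langle g,u\rangle^2\langle w,u\rangle^2\rho(u)\,du\ \ge0\quad\text{for all }g,w\text{ and all subspaces }F\text{ of codimension }3.\tag{9}$$

Write $q(u)$ for the integrand.

Assume (9). The idea is that the kernel in (8) is a positive mixture of uniform measures on the spheres $S\cap F$. Put $Q(ru)=\psi(r)q(u)$ for $r>0$ and $u\in S$, where $\psi\in C_c(0,\infty)$ is nonnegative and not identically zero. Then $\int_FQ\ge0$ for every $F$ in (9).

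Let $X$ be the $3\times d$ matrix with rows $g+\xi_1,\xi_2,\xi_3$, where the $\xi_i\sim N(0,\Sigma)$ are independent. For $v\ne0$, the density of $Xv$ at the origin is

$$\pi_0(v)=(2\pi)^{-1}\sigma_v^{-3}\varphi(\langle g,v\rangle/\sigma_v).$$

Let $J=\det(XX^\top)^{1/2}$, and let $\gamma_\eta$ be the density of $N(0,\eta I_3)$. A linear change of variables, as in the usual proof of the Kac–Rice formula, gives

$$\int Q(v)\,\mathbb E\gamma_\eta(Xv)\,dv=\mathbb E\Big[J^{-1}\int_{\mathbb R^3}\gamma_\eta(t)\Big(\int_{\{Xv=t\}}Q\Big)dt\Big].$$

The innermost integral is uniformly bounded and continuous in $t$. Also $\mathbb EJ^{-1}<\infty$. Indeed, $J$ is the product of the distances of each row from the span of the preceding rows. Conditionally on those rows, each distance is the norm of a Gaussian vector of dimension at least $d-2\ge2$, with uniformly bounded density. Letting $\eta\to0$ therefore yields

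$$\int Q(v)\pi_0(v)\,dv=\mathbb E\Big[J^{-1}\int_{\ker X}Q\Big]\ge0.$$

Since $\pi_0$ is homogeneous of degree $-3$, the left side is a positive multiple of the integral in (8). Hence $K$ is safe.

For the converse, we assume only that the projections of $K$ of dimension at most five are safe. Fix $F,g,w$, and let $V=F^\perp+\operatorname{span}(g,w)$, so that $\dim V\le5$. Put $a=|P_{F^\perp}u|^2$ and $b=|P_Vu|^2$.

Formula (8) also holds for $P_VK$ and covariances on $V$, with the same integral over $S$. Apply it with $\Sigma=P_{F^\perp}+\eta P_V$ and with $tg$ in place of $g$. Dividing by $t^2$ and letting $t\to0$ gives

$$\int_Sq(u)\,(a+\eta b)^{-3/2}du\ge0.\tag{10}$$

We have $|q|\le Cb$ and $0\le b\le1$, and

$$0\le b\big[(a+\eta b)^{-3/2}-(a+\eta)^{-3/2}\big]=\frac{3b}2\int_{\eta b}^{\eta}(a+t)^{-5/2}dt\le\frac3{2\eta}\int_0^\eta t\,(a+t)^{-5/2}dt.$$

In the coordinate $a=\sin^2\theta$, the surface measure is proportional to $\sin^2\theta\cos^{d-4}\theta\,d\theta$. Hence $\int_S(a+t)^{-5/2}du\le C'/t$. It follows from (10) that $\int_Sq\,(a+\eta)^{-3/2}du$ is bounded below as $\eta\to0$.

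The total mass of $(a+\eta)^{-3/2}du$ tends to infinity, while its mass outside any neighborhood of $F$ stays bounded. This measure is also invariant under $O(F)$. After normalization, it therefore converges weakly to the uniform measure on $S\cap F$, which proves (9).

To remove the smoothness assumption, let $\chi$ be a smooth probability density on $SO(d)$, and define the *rotation mean* $K_\chi$ by

$$s_{K_\chi}(v)=\int s_K(U^\top v)\chi(U)\,dU.$$

This function is $C^\infty$ on $S$, and $K_\chi\to K$ as $\chi$ concentrates at the identity.

Suppose that all projections of $K$ of dimension at most five are safe. Then $s_K(v)-s_K(-v)$ is linear on every plane, hence linear, so $K$ is centrally symmetric. The corresponding projections of $K_\chi$ are Minkowski averages of safe sets. After centering, $K_\chi$ therefore satisfies (9). Conversely, if all rotation means satisfy (9), then they are safe, and so is their limit $K$. This gives the full characterization.

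**(B)** *For $d\ge4$, the following are equivalent:*

1. *$K$ is safe.*
2. *Every orthogonal projection of $K$ of dimension at most five is safe.*
3. *$K$ is centrally symmetric and, after centering, the density $\rho$ of each rotation mean satisfies (9).*

*If $s_K$ is $C^\infty$ on $S$, it suffices to test (9) on $K$ itself.*

When $d=4$, the subspace $F$ is a line and (9) says that $\rho\ge0$. A safe set is then a limit of zonoids, and so is a zonoid. Smaller dimensions follow by embedding in $\mathbb R^4$.

Now let $K$ be a safe polytope with $d\geq3$, and take a two-dimensional face with an exposing normal $v$. Project $K$ onto the span of $v$ and the directions of that face. The image is a zonoid that has a translate of the given face as a face. The face is thus centrally symmetric, so $K$ is a zonoid.

The $\ell_p^d$ ball is a zonoid for $2\le p\le\infty$ [11]. For $1\le p<2$ and $d\ge3$, it projects onto the $\ell_p^3$ ball, which is not a zonoid (see [12]; for $p=1$ the faces are triangles).

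Finally, suppose that some pixels of $x$ lie at an end of the valid range. For small $\epsilon$, the effective set $K$ is the $\ell_p$ ball with sign constraints on those coordinates. For $p=\infty$, this is a box. For $p<\infty$ and $d\ge2$, the two faces normal to a constrained coordinate have dimensions $d-1$ and $0$, so $K$ is not centrally symmetric. We conclude as follows.

**(C)** *If $d\le4$, or if $K$ is a polytope, then $K$ is safe exactly when it is a zonoid. For $d\ge3$, the $\ell_p$ ball is safe exactly when $p\ge2$. For $d\ge2$, clipping at even one saturated pixel leaves only $p=\infty$ safe.*

One family shows that the dimensions four and five are optimal. For $d\ge5$ and $0\le\kappa\le\frac12$, let

$$s_{K_\kappa}(v)=|v|-\kappa v_1^2/|v|.$$

On each great circle this function has the form $s(\theta)=1-\kappa'\cos^2\theta$ with $0\le\kappa'\le\kappa$. Since $s+s''\ge1-2\kappa'\ge0$, it is a support function. The identity

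$$\int_S|\langle v,u\rangle|u_1^2\,du=\frac{|v|+v_1^2/|v|}{d+1}\int_S|u_1|\,du$$

shows that $\rho$ is a positive multiple of $1+\kappa-\kappa(d+1)u_1^2$. Thus $K_\kappa$ is a zonoid exactly when $\kappa\le1/d$. A projection onto $V$ belongs to the same family, with parameter $\kappa|P_Ve_1|^2$. So all four-dimensional projections are zonoids exactly when $\kappa\le1/4$.

To test (9), take unit vectors $g,w\in F$ with $r=\langle g,w\rangle\ge0$. Let $z$ be standard Gaussian in $F$, and put $R=\langle g,z\rangle^2\langle w,z\rangle^2$. Since $\mathbb E|z|^6=(d+1)\mathbb E|z|^4$, condition (9) reads

$$(1+\kappa)\,\mathbb ER\ge\kappa\,\mathbb E[Rz_1^2].$$

The worst case has $e_1\in F$. Then $\mathbb ER=1+2r^2$, and Gaussian integration by parts gives

$$\mathbb E[Rz_1^2]-\mathbb ER=2g_1^2+2w_1^2+8rg_1w_1\le(2+4r)(1+r),$$

with equality when $e_1$ is parallel to $g+w$. Because $\dim F\ge2$, every $r\in[0,1]$ occurs. Safety is therefore equivalent to

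$$\frac1\kappa\ge\max_{0\le r\le1}\Big(2+\frac{6r}{1+2r^2}\Big)=2+\frac3{\sqrt2}.$$

**(D)** *For $d\ge5$, the body $K_\kappa$ is safe exactly when $\kappa\le3\sqrt2-4\approx0.2426$. Since $1/d<3\sqrt2-4<1/4$, every dimension $d\ge5$ contains safe sets that are not zonoids. It also contains unsafe sets whose four-dimensional projections are all safe.*

By contrast, zonoids are not determined by their projections of any fixed dimension [13]. A similar change between dimensions four and five occurs in the Busemann–Petty problem [14].

Lastly, we bound the harm for an arbitrary norm. Let $K=-K$, $d\ge2$, $0<\lambda\le1$ and $\lambda\Sigma\preceq\Sigma'\preceq\Sigma$. We prove that

$$T_K(g,\Sigma')\ge\lambda^{(d-2)/2}\,T_K(g,\Sigma).\tag{11}$$

By scaling, assume $|g|=1$. Write $\xi=ag+r\theta$ with $a,r\in\mathbb R$ and $\theta\in S\cap g^\perp$. The volume element is $\frac12|r|^{d-2}da\,dr\,d\theta$. On each plane $\Pi=\operatorname{span}(g,\theta)$, we have

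$$s_K(ag+r\theta)=\int|\beta_1a+\beta_2r|\,\nu(d\beta)$$

for some measure $\nu\ge0$. Hence, for almost all $(a,r)$,

$$\tfrac12\big[\partial_gs_K(g+\xi)+\partial_gs_K(g-\xi)\big]=\int|\beta_1|\,\mathbf 1\{|\beta_1a+\beta_2r|<|\beta_1|\}\,\nu(d\beta).$$

Let $\gamma_\Sigma$ be the density of $\xi$. It suffices to prove (11), for each $\theta$ and each real $\tau$, with $T_K$ replaced by

$$\iint|r|^{d-2}\mathbf 1\{|a+\tau r|<1\}\,\gamma_\Sigma(ag+r\theta)\,da\,dr=p_\Sigma\,\mathbb E\big[|r|^{d-2}\mathbf 1\{|b|<1\}\big].$$

Here $b=a+\tau r$, and the expectation is conditional on $P_{\Pi^\perp}\xi=0$. The factor $p_\Sigma$ is the density of this projection at zero, taken to be $1$ if $d=2$. Clearly $p_{\Sigma'}\ge p_\Sigma$.

Under the conditional law, put $A=\operatorname{Var}r$, $B=\min_s\operatorname{Var}(r-sb)$ and $t=(\operatorname{Var}b)^{-1/2}$. The conditional covariance is $(\Sigma^{-1}|_\Pi)^{-1}$, which is monotone and homogeneous in $\Sigma$. The values for $\Sigma'$ thus satisfy $A'\ge\lambda A$, $B'\ge\lambda B$ and $t'\ge t$. For independent standard normal variables $z,z'$, the expectation equals

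$$\Psi(A,B,t)=\mathbb E\big[G(\beta z)\mathbf 1\{|z|<t\}\big],\qquad\beta=\sqrt{A-B},\quad G(s)=\mathbb E|s+\sqrt B\,z'|^{d-2}.$$

The function $G$ is smooth, even and convex, and it satisfies $\partial_BG=G''/2$. For $\beta>0$, differentiation and one integration by parts give

$$\partial_A\Psi=\frac{\mathbb E[zG'(\beta z)\mathbf 1\{|z|<t\}]}{2\beta}\ge0,\qquad\partial_B\Psi=\frac{\varphi(t)G'(\beta t)}{\beta}\ge0.$$

The second inequality is an instance of Šidák's correlation monotonicity [15]. By continuity, $\Psi$ is nondecreasing in all three arguments on $\{0<B\le A\}$. Therefore

$$\Psi(A',B',t')\ge\Psi(\lambda A,\lambda B,t)=\lambda^{(d-2)/2}\Psi(A,B,t),$$

which proves (11).

For sharpness, let $K$ be the $\ell_1$ ball, $g=e_1$ and $\Sigma=\operatorname{diag}(\sigma^2,L^2,\dots,L^2)$. The attack selects the gradient coordinate of largest magnitude, with its sign. With $a\sim N(1,\sigma^2)$, this gives

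$$T_K(g,\Sigma)=\mathbb E\big[\operatorname{sgn}(a)\,(2\Phi(|a|/L)-1)^{d-1}\big].$$

As $L\to\infty$, the product $L^{d-1}T_K$ tends to a positive constant times $\mathbb E[\operatorname{sgn}(a)|a|^{d-1}]$. As $\sigma\to\infty$, this expectation is asymptotic to $(d-1)\sigma^{d-2}\mathbb E|z|^{d-2}$. Replacing $\sigma^2$ by $\lambda\sigma^2$ therefore gives the limiting ratio $\lambda^{(d-2)/2}$. For $\lambda=c$, noise averaging itself approaches this ratio, by (6) with $\Sigma_1$ close to $\sigma^2e_1e_1^\top$.

The loss can also be almost total in absolute terms. Keep the $\ell_1$ ball, and let

$$d=2k,\qquad g=(\mathbf 1_k,\mathbf 0_k),\qquad\Sigma_0=\operatorname{diag}(\tfrac13I_k,\tfrac23I_k),\qquad\Sigma_1=I-\Sigma_0.$$

The best possible gain is $\epsilon$. The maximum of $k$ independent standard normal variables is $\sqrt{2\log k}+o(1)$ in probability. Under the covariance $I$, the attack therefore selects a positive coordinate of the first block with probability tending to one. Under $\Sigma_0+c\Sigma_1$, the two block variances are $(1+2c)/3<(2+c)/3$. The attack then selects the second block, and gains nothing, with probability tending to one. Taking $\ell$ small enough in (6) for each $k$ gives the last conclusion.

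**(E)** *For every norm on $\mathbb R^d$ with $d\ge2$, a variance reduction that retains at least a fraction $\lambda$ of each directional variance retains at least a fraction $\lambda^{(d-2)/2}$ of the one-step gain. This constant is optimal, already for $\ell_1$. Moreover, for any fixed noise law and weights, averaging can lower the gain of the $\ell_1$ attack from $1-o(1)$ to $o(1)$ times the optimum as $d\to\infty$.*

These results concern the expected loss under model (3). They hold for one-step attacks at every budget, and (A)–(D) also hold for exact maximizers at small budgets. We make no claim about non-Gaussian errors or exact maximizers at large budgets. Within this model, the inference of [4] is valid for unclipped $\ell_2$ attacks and for $\ell_\infty$ attacks. For $\ell_p$ attacks with $p<2$ and $d\ge3$ it fails, even though averaging adds no bias and lowers the variance in every direction.
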